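# A Reproducing-Kernel Criterion for Polynomial Detection Systems in Normal Noise

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper deals with the detection of an incompletely specified signal in normal (Gaussian) noise of known covariance, by a system that forms a polynomial functional of the observations. We show that the least error probability attainable with a given degree is governed by a minimum-norm problem in a reproducing-kernel Hilbert space. This holds for every class of signals contained in the reproducing-kernel space of the noise. Two allowances are made: any factor greater than $\sqrt2$ in the amplitude of the signal, and a fixed power in the degree. Neither depends on the noise, the class of signals, or the number of observations, and the number $\sqrt2$ cannot be lowered.

Parzen [1] reduced linear prediction and smoothing to the projection theorem. His list of problems ends with the detection of a signal having unknown parameters, which he left untreated. Linear systems are inadequate for this problem, so one is led to the polynomial filters of Volterra and Wiener [2]. Moreover, an error probability is not a quadratic criterion. Its customary substitute is the *deflection* [3], the squared change in the mean output divided by the variance of the output under noise alone.

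The projection theorem maximizes the deflection, but the answer might mislead in either direction. A large deflection might be produced by rare and enormous outputs. Conversely, every polynomial of moderate degree might have small deflection while the sign of one of them reveals the signal. We prove that, within the two allowances, neither can happen, provided that the deflection is taken in the worst case over the class of signals.

When the degree is unrestricted, a bound on the deflection gives a lower bound on the error by Schwarz's inequality. This is the usual second-moment argument of minimax testing [4], [5]. The version with restricted degree is the *low-degree method* [6], [7], which is widely used to predict the computational difficulty of detection problems. Whether its bounds exclude tests that threshold a polynomial has been a basic question about the method (see [8]). The earlier answers known to us need further assumptions. They concern exponentially small false-alarm probabilities [7], non-Gaussian component analysis [9], or particular symmetric statistics [10]. Theorem 7.1 gives an affirmative answer, with a polynomial loss in the degree, for a normal null hypothesis and an arbitrary alternative having the required moments.

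The main analytical step is Theorem 6.4. It encloses the indicator of $\{p>0\}$, where $p$ has degree $d$, between two polynomials that are within $\varepsilon$ in the normal mean-square norm. Their degree is a fixed power of $d/\varepsilon$, whatever the number of variables. The closest earlier results are those on bounded independence of Diakonikolas, Kane, and Nelson [11], for $d=2$, and of Kane [12], whose bound is $O_d(\varepsilon^{-2^{O(d)}})$. Polynomial dependence on $d$ was obtained by Kelley and Meka [13] for a different object, a sum of many independent moment-matching vectors.

Three kinds of system will be considered.

*Single filter:* Form one polynomial functional, and apply an arbitrary decision rule to its value.

*Bank of threshold filters:* Form $k$ polynomial functionals, and apply an arbitrary decision rule to their signs.

*Spectral system:* Form a symmetric matrix of polynomial functionals, and separate the hypotheses by its norm, with a stated relative margin.

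## 2. Polynomial Systems and Their Reproducing Kernels

Let $\{X(t),t\in T\}$ be a normal time series with known proper covariance kernel $K$. For $m\in H(K)$, let $P_m$ and $E_m$ refer to the mean-value function $m$. Then $P_m$ is equivalent to $P_0$, with density

$$L_m=\exp\{(m,X)_K-\tfrac12(m,m)_K\} \tag{2.1}$$

([1], Sec. 8). If $w_1,\dots,w_n$ are orthonormal in $H(K)$, the vector $x$ with components $(w_i,X)_K$ is normal, with identity covariance and means $(w_i,m)_K$. A polynomial in such a vector will be called *elementary*. Let $\mathcal P_d$ be the closure in $L_2(P_0)$ of the elementary polynomials of degree at most $d$.

We write $\gamma$ for the standard normal law on $\mathbb R^n$ and $\|\cdot\|_q$ for the norm of $L_q(\gamma)$. The letters $C,c$ denote positive absolute constants. In particular, they never depend on $n$.

A decision rule $\phi$ takes values in $[0,1]$ and is the probability of announcing a signal. Its *risk* for a nonempty class $M\subset H(K)$ is

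$$E_0\phi+\sup_{m\in M}E_m(1-\phi). \tag{2.2}$$

Let $R_d(M)$ be the infimum of (2.2) over single filters $\phi(p)$, with $p\in\mathcal P_d$ and $\phi$ a Borel function. Let $R_{d,k}(M)$ be the infimum over banks $\phi(1_{p_1>0},\dots,1_{p_k>0})$, with $p_i\in\mathcal P_d$.

By the Hermite expansion of (2.1), the projections of the $L_m$ onto $\mathcal P_d$ span that space and have product-moment kernel

$$\Gamma_d(m,m')=\sum_{j=0}^d\frac{(m,m')_K^j}{j!}. \tag{2.3}$$

Therefore $H(\Gamma_d)$ consists of the functions $f(m)=E_mq$, $q\in\mathcal P_d$, and $\|f\|^2=E_0q^2$ ([1], Theorem 3.1). Define

$$\Delta_d(M)=\inf\sum_{i,j}\pi_i\pi_j\Gamma_d(m_i,m_j), \tag{2.4}$$

the infimum being over finitely supported probability distributions on $M$. Each term of (2.3) is a nonnegative definite kernel, so $\Delta_d\ge1$ and $\Delta_d$ is nondecreasing in $d$.

Let $g$ be the element of least norm in the closed convex hull of $\{\Gamma_d(\cdot,m),m\in M\}$. Then $\|g\|^2=\Delta_d(M)$. The projection theorem and the reproducing property give $g(m)\ge\|g\|^2$ on $M$. Thus $f=g/\Delta_d(M)$ satisfies

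$$f\ge1\ \text{ on }M,\qquad \|f\|^2=1/\Delta_d(M). \tag{2.5}$$

The same argument for the kernel $\Gamma_d-1$ shows that $\Delta_d(M)-1$ is the largest worst-case deflection $\inf_{m\in M}(E_mq-E_0q)_+^2/\operatorname{Var}_0q$ of a nonconstant $q\in\mathcal P_d$.

*Example 2A. (Homogeneous classes.)* Let $M$ be an orbit of a compact group of linear isometries, with invariant distribution $\pi$. The function $\int\Gamma_d(\cdot,m)\,\pi(dm)$ is constant on $M$, so it is the element $g$. Consequently

$$\Delta_d(M)=\iint\Gamma_d(m,m')\,\pi(dm)\,\pi(dm'). \tag{2.6}$$

This is the squared norm of the low-degree likelihood ratio computed in [7].

## 3. General Bounds for the Problem of Polynomial Detection

For positive integers $d,k$ and $0<\varepsilon\le\frac12$, put

$$D(d,k,\varepsilon)=\big\lceil C_0\,k^{12}d^{8}\varepsilon^{-16}\log^4(kd/\varepsilon)\big\rceil, \tag{3.1}$$

where $C_0$ is a sufficiently large absolute constant. Write $AM=\{Am:m\in M\}$.

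**THEOREM 3.1.** *(Error probabilities of polynomial systems.) Let the noise be normal with known covariance kernel $K$, and let $M$ be any nonempty subset of $H(K)$.*

*i. If $A>\sqrt2$ and $\theta=1-2/A^2$, then*

$$R_{2d}(AM)\le\Delta_d(M)^{-\theta},\qquad R_{2d,1}(AM)\le2\Delta_d(M)^{-\theta}. \tag{3.2}$$

*ii. If $D=D(d,k,\varepsilon)$ and $\Delta=\Delta_D(M)$, then both $R_d(M)$ and $R_{d,k}(M)$ are at least*

$$1-\sqrt{1-1/\Delta}-\varepsilon\sqrt\Delta. \tag{3.3}$$

Part i is proved in Section 4, and part ii in Sections 5–7.

**COROLLARY 3.2.** *Consider any sequence of such problems, with classes $M_n$ and positive integers $d_n,D_n$ such that $D_n/d_n^9\to\infty$.*

*a. If $\Delta_{d_n}(M_n)\to\infty$, then $R_{2d_n}(AM_n)\to0$ for every fixed $A>\sqrt2$.*

*b. If $R_{d_n}(M_n)\to0$, then $\Delta_{D_n}(M_n)\to\infty$.*

*c. If $\Delta_{D_n}(M_n)\to1$, then $R_{d_n}(M_n)\to1$.*

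PROOF. Statement a follows from (3.2). For each fixed $\varepsilon$ we eventually have $D(d_n,1,\varepsilon)\le D_n$. The expression (3.3) decreases with $\Delta$ and is at least $1/(2\Delta)-\varepsilon\sqrt\Delta$. Statements b and c follow on taking $\varepsilon$ small.

*Example 3A. (A sinusoid of unknown frequency and phase.)* Let the noise be white, with unit variance, at $t=1,\dots,2n+1$. Let $M_n$ consist of the sinusoids of norm $a$, arbitrary phase, and frequency $2\pi j/(2n+1)$ for some $1\le j\le n$. This class is a union of $n$ mutually orthogonal circles, and (2.6) gives

$$\Delta_d(M_n)=1+\frac1n\sum_{1\le j\le d/2}\frac{(a^2/2)^{2j}}{(j!)^2}. \tag{3.4}$$

Take $a^2=(1+\eta)\log n$, with $\eta>0$, and $d\ge a^2$. The summand with $j=\lfloor a^2/2\rfloor$ is at least $ce^{a^2}/a^2$. Hence $\Delta_d(M_n)\to\infty$.

Now let $A<\sqrt2$. Choose $\eta>0$ and $q\in(1,2)$ with $qA^2(1+\eta)<2$. The likelihood ratio $L$ for the invariant distribution on $AM_n$ is an average of $n$ independent variables of mean one. By Jensen's inequality each has $q$th moment at most $e^{q(q-1)A^2a^2/2}$. The inequality $E|\sum\xi_i|^q\le2\sum E|\xi_i|^q$ for independent centered variables [14] yields

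$$E_0|L-1|^q\le Cn^{1-q}e^{q(q-1)A^2a^2/2}\to0.$$

Thus no rule of any kind is asymptotically better than guessing. The number $\sqrt2$ in Corollary 3.2 is therefore the smallest possible.

*Example 3B. (A detectable signal that filters of low degree miss.)* Observe an $n\times n\times n$ array in unit white noise. Let $M_n$ consist of the arrays $n^{-3/4-\eta}\,y\otimes y\otimes y$, where $y\in\{-1,1\}^n$ and $0<\eta<\frac14$. There are $2^n$ signals, each of squared norm $n^{3/2-2\eta}$, which is of larger order than $n$. The largest matched-filter output therefore detects them with risk tending to zero.

For independent uniform $y,y'$ we have $E|y\cdot y'|^{3j}\le(3jn)^{3j/2}$, so that

$$\Delta_D(M_n)-1\le\sum_{j=1}^D(Cn^{-2\eta}D^{1/2})^j$$

(compare [7]). This tends to zero for $D=\lfloor n^{7\eta/2}\rfloor$. By Corollary 3.2, no rule based on the value of one polynomial of degree at most $n^{\eta/3}$ is asymptotically better than guessing.

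## 4. Synthesis of the Detector

We construct the detector from the function $f$ of (2.5). Suppose first that $f(m)=E_mq$ with $q$ elementary. In coordinates, $f$ is a polynomial of degree at most $d$ on $\mathbb R^n$, and it extends to $\mathbb C^n$.

Let $Z,Z'$ be independent with law $\gamma$, and put $\zeta=(Z+iZ')/\sqrt2$. The monic Hermite polynomial with multi-index $\nu$ has mean $m^\nu$ under $P_m$ and squared norm $\nu!$. The monomials $\zeta^\nu$ are orthogonal and have the same norms. This gives Bargmann's formula [15],

$$\|f\|^2=E|f(\zeta)|^2. \tag{4.1}$$

Put $\rho=\sqrt2/A$ and $s=\rho^{-2}-1$, so that $\theta=s/(1+s)$. Let $U_\rho g(x)=Eg(\rho x+\sqrt{1-\rho^2}Z)$. Borell's reverse hypercontractive inequality [16] states, for a nonnegative polynomial $g\not\equiv0$, that

$$\Big(\int(U_\rho g)^{-s}d\gamma\Big)^{-1/s}\ge\exp\int\log g\,d\gamma. \tag{4.2}$$

Define

$$W(x)=E\Big|f\Big(\frac{x+iZ'}{\sqrt2}\Big)\Big|^2,\qquad S=U_\rho W. \tag{4.3}$$

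Then $S$ is a nonnegative polynomial of degree at most $2d$. We claim that

$$E_0S=\|f\|^2,\qquad E_{Am}S^{-s}\le|f(m)|^{-2s}\quad\text{if }f(m)\ne0. \tag{4.4}$$

The first assertion is (4.1). For the second, note that $\log|f|$ is subharmonic on each complex line, and that $e^{it}\zeta$ has the same law as $\zeta$. With Jensen's inequality this gives

$$E\log W(\sqrt2m+Z)\ge E\log|f(m+\zeta)|^2\ge\log|f(m)|^2.$$

Since $S(Am+\cdot)=U_\rho[W(\sqrt2m+\cdot)]$, the assertion follows from (4.2).

For general $f$, choose elementary $f_j\to f$ in $H(\Gamma_d)$. By (4.3), $|\sqrt{S_{f_i}}-\sqrt{S_{f_j}}|\le\sqrt{S_{f_i-f_j}}$, so the $S_{f_j}$ converge in $L_1(P_0)$. The $L_1$ and $L_2$ norms are equivalent on $\mathcal P_{2d}$ [17], so the limit $S$ belongs to $\mathcal P_{2d}$. A subsequence converges almost surely under every $P_{Am}$, and Fatou's lemma gives (4.4).

PROOF OF THEOREM 3.1, PART i. Write $\Delta=\Delta_d(M)$ and $u=\Delta^{-1/(1+s)}$. Use the rule $\phi=\min(1,\theta S/u)$. The inequality of the arithmetic and geometric means gives $\theta y+(1-\theta)y^{-s}\ge1$, whence $1-\phi\le(1-\theta)(S/u)^{-s}$. By (2.5) and (4.4),

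$$E_0\phi\le\theta\Delta^{-\theta},\qquad E_{Am}(1-\phi)\le(1-\theta)\Delta^{-\theta}\quad(m\in M).$$

For the rule $1_{S>u}$, Markov's inequality bounds each error probability by $\Delta^{-\theta}$. This proves (3.2).

## 5. Polynomial Bounds for Rational Functions

A mean-square approximation under $P_0$ says nothing about a region that $P_0$ hardly visits, and the signal may put the observation in just such a region. We therefore need bounds that hold at every point. For a bounded rational function $a/b$ they come from the residual $1-bv$ of an approximate reciprocal $v$, because that residual is itself a polynomial. A one-variable form of this idea underlies M. Riesz's treatment of the determinate moment problem (see [18]).

Let $\nabla^jg$ be the array of all ordered partial derivatives of order $j$, and let $|\cdot|$ be the Euclidean norm of an array. Let $\Pi_l$ be the projection onto the Hermite polynomials of degree $l$, and put $\mathcal N=\sum l\,\Pi_l$. We use three known facts. First, for smooth $g$ with square-integrable derivatives,

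$$\int|\nabla^jg|^2d\gamma=\sum_l l(l-1)\cdots(l-j+1)\|\Pi_lg\|_2^2. \tag{5.1}$$

Second, for a polynomial $g$ of degree at most $l$ and $q\ge2$ [17],

$$\|g\|_q\le(q-1)^{l/2}\|g\|_2. \tag{5.2}$$

Third, for $1<q<\infty$ the operator $e^{-z\mathcal N}$ is a contraction of $L_q(\gamma)$ when $|\arg z|\le\arccos|1-2/q|$ [19]. For earlier uses of complex time in dimension-free polynomial inequalities, see [20].

**LEMMA 5.1.** *Let $\Lambda\ge1$, and let $J$ be a positive integer. If $|\nabla^jg|\le j!\Lambda^j$ on $\mathbb R^n$ for every $j\ge0$, there is a polynomial $v$ with*

$$\deg v\le C(\Lambda J)^4,\qquad\|g-v\|_5\le e^{-J}.$$

*It is obtained from $g$ by a bounded Hermite multiplier depending only on $\Lambda$ and $J$.*

PROOF. We first show that the operators $I-e^{-s^2\mathcal N^2}$, $s>0$, are bounded on $L_6(\gamma)$ by an absolute constant $B$. Put $\beta=\arccos\frac23$. Since $\beta>\pi/4$, we may fix $\beta'$ with $\pi/2-\beta<\beta'<\pi/4$. For $\arg w=\pm\beta'$, integration of $e^{zw}e^{-z\mathcal N}$ along $\arg z=\pm\beta$ shows that $(w-\mathcal N)^{-1}$ has norm at most $C/|w|$ on $L_6$.

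The function $\psi(w)=e^{-w^2}-e^{-w}$ vanishes at zero and decays exponentially in $|\arg w|\le\beta'$. Cauchy's formula on the boundary of this sector, applied to each Hermite polynomial, gives

$$\psi(s\mathcal N)=\frac1{2\pi i}\int\psi(sw)(w-\mathcal N)^{-1}dw.$$

The norm of this operator is at most $C\int|\psi(w)|\,|dw|/|w|$. Since $e^{-s\mathcal N}$ is a contraction, the existence of $B$ follows.

Now take $s=c_1/(32J^2\Lambda^2)$, with $0<c_1<1$, and put $g_1=(I-e^{-s^2\mathcal N^2})^Jg$. Then $\|g_1\|_6\le B^J$. Separating the degrees $l<8J$ and using (5.1) with $j=4J$, we find

$$\|\mathcal N^{2J}g\|_2^2\le(8J)^{4J}+2^{4J}\big((4J)!\,\Lambda^{4J}\big)^2\le2(32J^2\Lambda^2)^{4J}.$$

Hence $\|g_1\|_2\le s^{2J}\|\mathcal N^{2J}g\|_2\le\sqrt2\,c_1^{2J}$. If the absolute constant $c_1$ is small enough, Hölder's inequality gives

$$\|g_1\|_5\le\|g_1\|_2^{1/10}\|g_1\|_6^{9/10}\le\tfrac12e^{-J}.$$

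The multiplier that produces $g-g_1$ lies between $0$ and $Je^{-s^2l^2}$, and $\|\Pi_lg\|_5\le2^l$ by (5.2). Let $v$ be the part of $g-g_1$ of degree at most $l_0=\lceil4/s^2\rceil$. As $l_0\ge J$,

$$\|g-g_1-v\|_5\le J\sum_{l>l_0}2^le^{-4l}\le\tfrac12e^{-J}.$$

The lemma is proved.

Call a positive polynomial $b$ *$\Lambda$-regular* if $|\nabla^jb|\le\Lambda^jb$ everywhere, for all $j\ge1$. By Leibniz's rule, the product of a $\Lambda$-regular and a $\Lambda'$-regular polynomial is $(\Lambda+\Lambda')$-regular.

**LEMMA 5.2.** *Let $a_z,b_z$ be real polynomials of degree at most $r$, depending continuously on $z$ in a compact set $\Omega$, and let $\mu$ be a positive measure on $\Omega$. Suppose, for some $\Lambda,\kappa\ge1$, that every $b_z$ is $\Lambda$-regular and*

$$|a_z|\le b_z,\qquad\|b_z\|_{20}\le\kappa\inf_x b_z(x),\qquad\mu(\Omega)\le\kappa.$$

*Put $F=\int(a_z/b_z)\,\mu(dz)$. For $0<\varepsilon\le\frac12$ there is a polynomial $Q$ such that $Q\le F$ everywhere and*

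$$\|F-Q\|_2\le\varepsilon,\qquad\deg Q\le2r+C\Lambda^4\log^4(\kappa/\varepsilon).$$

PROOF. Omit the subscript $z$. Differentiating $b\cdot b^{-1}=1$ gives

$$|\nabla^jb^{-1}|\le\sum_{i=1}^j\binom ji\Lambda^i|\nabla^{j-i}b^{-1}|.$$

Since $\sum_{i\ge1}2^{-i}/i!<1$, induction yields $|\nabla^jb^{-1}|\le j!(2\Lambda)^j/b$.

Apply Lemma 5.1 to $(\inf b)/b$, with $J=\lceil\log(2\kappa^2/\varepsilon)\rceil$, and divide the resulting polynomial by $\inf b$. We obtain a polynomial $v$, continuous in $z$, whose residual $w=1-bv$ satisfies

$$\|w\|_4\le\|b\|_{20}\|b^{-1}-v\|_5\le\eta,\qquad\text{where }\eta=\kappa e^{-J}.$$

At every point,

$$\Big|\frac ab-av\Big|=\Big|\frac ab\Big|\,|w|\le\frac12\Big(\eta+\frac{w^2}\eta\Big). \tag{5.3}$$

Thus the polynomial $Q_z=av-\frac12(\eta+w^2/\eta)$ satisfies $0\le a/b-Q_z\le\eta+w^2/\eta$. The last function has $L_2$ norm at most $2\eta$. Take $Q=\int Q_z\,\mu(dz)$, and note that $2\eta\kappa\le\varepsilon$.

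## 6. Smoothing of Decision Rules

To apply Lemma 5.2, we add to the output of each filter a random error of the size by which that output varies over a short distance. Let $p$ be a nonconstant polynomial of degree at most $d$, and let $0<h\le1$. Put

$$V_i=(h^j\nabla^jp)_{j\ge i},\qquad s_i=|V_i|,\qquad\sigma=s_1. \tag{6.1}$$

The derivative of highest order is a nonzero constant, so $\sigma>0$ everywhere. Also,

$$s_0^2=p^2+\sigma^2,\qquad|\nabla^jV_i|=h^{-j}s_{i+j}\le h^{-j}s_i. \tag{6.2}$$

Leibniz's rule and Schwarz's inequality show that $p^2+\sigma^2$ is $(2/h)$-regular. The same holds for $|p-z|^2+\sigma^2+\delta^2$, for any complex $z$ and real $\delta$.

The function $s_0$ is a form of Hörmander's function $\widetilde P$ [21]. Comparisons between a polynomial and its derivatives at a normal point are central to [13], [22], and [23]. The following lemma is a version of Kane's anticoncentration inequality [22], proved by his rotation argument.

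**LEMMA 6.1.** *If $V$ is a vector of real polynomials of degree at most $d$, then $\gamma(|\nabla V|>t|V|)\le Cd/t$ for all $t>0$. Consequently,*

$$\int\Big(\frac{s_1}{s_0}\Big)^2d\gamma+\int\Big(\frac{s_2}{s_1}\Big)^2d\gamma\le Cdh. \tag{6.3}$$

PROOF. Let $g\not\equiv0$ be a real trigonometric polynomial of degree at most $d$. Then $|g(u)|$ is a constant times a product of at most $2d$ factors $|1-a_je^{iu}|$, with $|a_j|\le1$. Hence $g'/g=\operatorname{Im}H(e^{iu})$, where $H(z)=\sum_j(1-a_jz)^{-1}$.

In the unit disk $\operatorname{Re}H\ge0$, and $H(0)\le2d$. The bounded harmonic function $\operatorname{Re}\{H/(H+t)\}$ is nonnegative, and it is at least $\frac12$ where $|H|\ge t$. The mean-value property shows that $|g'|>t|g|$ on a fraction at most $4d/t$ of the circle.

Apply this to $g(u)=G\cdot V(Z\cos u+Z'\sin u)$, where $G,Z,Z'$ are independent standard normal vectors. The law of $(g(u),g'(u))$ does not depend on $u$. Therefore

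$$P\big(|G\cdot\nabla V(Z)Z'|>t|G\cdot V(Z)|\big)\le4d/t. \tag{6.4}$$

Given $Z$, the bilinear form on the left has second moment $|\nabla V|^2$ and fourth moment at most $9|\nabla V|^4$. By the Paley–Zygmund inequality, its modulus is at least $|\nabla V|/2$ with probability at least $1/16$. The probability that $|G\cdot V|>6|V|$ is at most $1/36$. Thus $|\nabla V(Z)|>12t|V(Z)|$ implies that the event in (6.4) has conditional probability at least $1/30$. This proves the first assertion.

For $i=0,1$ we have $s_{i+1}/s_i=h|\nabla V_i|/|V_i|\le1$. Its mean square is at most $\int_0^12u\,(Cdh/u)\,du$, which gives (6.3).

Let $\tau$ be the real part of a complex variable with density $\pi^{-1}(1+|z|^2)^{-2}$. The modulus of that variable has mean $\pi/2$, and

$$P(\tau\le t)=\frac12\Big(1+\frac t{\sqrt{1+t^2}}\Big),\qquad E|\tau|=1. \tag{6.5}$$

**LEMMA 6.2.** *Let $p_1,\dots,p_k$ be nonconstant polynomials of degree at most $d$. Let $0<h\le1/(2kd)$, and let $\sigma_i$ be the function $\sigma$ belonging to $p_i$. For a Borel function $\phi:\mathbb R^k\to[0,1]$, put*

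$$F(x)=E\,\phi\big(p_1(x)+\sigma_1(x)\tau_1,\dots,p_k(x)+\sigma_k(x)\tau_k\big), \tag{6.6}$$

*where the $\tau_i$ are independent copies of $\tau$. There is a polynomial $Q$, with $Q\le F$ everywhere, such that*

$$\|F-Q\|_2\le Ch,\qquad\deg Q\le Ck^8d^4h^{-4}\log^4(1/h). \tag{6.7}$$

*There is also such a polynomial with $Q\ge F$.*

PROOF. After an affine change in each argument of $\phi$, we may suppose that each $p_i$ has mean zero and variance one under $\gamma$. By (5.1),

$$h^2\le\int\sigma_i^2\,d\gamma\le\sum_{j\ge1}(h^2d)^j\le1. \tag{6.8}$$

With $dz$ denoting Lebesgue measure on $\mathbb C^k$,

$$F=\int\phi(\operatorname{Re}z)\prod_{i=1}^k\frac{\sigma_i^2}{\pi(|p_i-z_i|^2+\sigma_i^2)^2}\,dz.$$

Put $\delta=h^{12d}$. Define $F_0$ by adding $\delta^2$ to each $|p_i-z_i|^2+\sigma_i^2$, and by restricting the integral to $\Omega=\{\max|z_i|\le1/\delta\}$. The $i$th factor, originally a probability density, is thereby decreased. The first change removes mass $\delta^2/(\sigma_i^2+\delta^2)$. The mass removed by the second is bounded by Markov's inequality. Hence

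$$0\le F-F_0\le\sum_{i=1}^k\Big\{\frac{\delta^2}{\sigma_i^2+\delta^2}+\delta(|p_i|+2\sigma_i+2\delta)\Big\}. \tag{6.9}$$

The Carbery–Wright inequality [24] states that $\gamma(|q|\le t\|q\|_2)\le Clt^{1/l}$ for a nonzero polynomial $q$ of degree at most $l$. Applied to $\sigma_i^2$, it gives

$$\gamma(\sigma_i^2\le\delta)\le Cd(\delta/h^2)^{1/(2d)}\le Ch^4.$$

Outside this event the first term in braces is at most $\delta$. Each summand in (6.9) therefore has $L_2$ norm at most $Ch^2$, and $\|F-F_0\|_2\le Ch$.

Now $F_0$ has the form required in Lemma 5.2, with

$$a_z=\prod_i\delta^2\sigma_i^2,\qquad b_z=\prod_i(|p_i-z_i|^2+\sigma_i^2+\delta^2)^2,\qquad\mu(dz)=\frac{\phi(\operatorname{Re}z)}{(\pi\delta^2)^k}\,dz.$$

Indeed, $0\le a_z\le b_z$, the degrees are at most $4kd$, and $b_z$ is $(4k/h)$-regular. Moreover, $\inf b_z\ge\delta^{4k}$ and $\mu(\Omega)\le\delta^{-4k}$.

Each of the $2k$ factors of $b_z$ is a sum of squares of polynomials of degree at most $d$, with mean at most $4\delta^{-2}$. By (5.2), its $L_{40k}$ norm is at most $4(80k)^d\delta^{-2}$. Hölder's inequality then bounds $\|b_z\|_{20}$, and we may take $\log\kappa\le Ckd\log(1/h)$.

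Lemma 5.2 with $\varepsilon=h$ gives $Q\le F_0\le F$ satisfying (6.7). The last assertion follows by considering $1-\phi$.

It remains to measure the effect of the added errors. For a single filter it is small on the average, whatever the rule and whatever the signal.

**LEMMA 6.3.** *Let $k=1$ in (6.6). For every Borel function $\phi:\mathbb R\to[0,1]$ and every $m\in\mathbb R^n$,*

$$\Big|\int\{\phi(p(m+x))-F(m+x)\}\,\gamma(dx)\Big|\le C(dh)^{1/4}. \tag{6.10}$$

PROOF. Replacing $p$ by $p(m+\cdot)$, we may take $m=0$. The assertion concerns the total variation distance between two laws on the line, so it suffices to treat smooth $\phi$ with bounded derivative.

Put $r=s_2/s_1$. It vanishes identically if $p$ is linear, and otherwise it is positive and smooth. From (6.1) and (6.2),

$$|\nabla p|=\frac{\sigma\sqrt{1-r^2}}h,\qquad|\nabla\sigma|\le\frac{r\sigma}h,\qquad|\nabla r|\le\frac{2r}h,$$

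$$|\nabla^2p|\le\frac{r\sigma}{h^2},\qquad|\nabla^2\sigma|\le|\nabla^2V_1|+\frac{|\nabla V_1|^2}{\sigma}\le\frac{2r\sigma}{h^2}.$$

Fix a real $t$, and put $a=1+|t|$ and $\chi=(1-4ar)_+$. For $|u|\le|t|$, let $p_u=p+u\sigma$. Where $\chi>0$,

$$|\nabla p_u|\ge\frac\sigma{2h},\qquad|\nabla^2p_u|\le\frac{2ar\sigma}{h^2}.$$

Define $\xi=\chi\sigma\nabla p_u/|\nabla p_u|^2$ on this set and $\xi=0$ elsewhere. The derivative of $y\mapsto y/|y|^2$ has operator norm $|y|^{-2}$. Thus $\xi$ is a Lipschitz vector field with

$$|\xi|\le2h,\qquad|\nabla\xi|\le16ar+2r+8ar\le26ar.$$

Integration by parts gives

$$\frac d{du}\int\chi\,\phi(p_u)\,d\gamma=\int\xi\cdot\nabla[\phi(p_u)]\,d\gamma=\int\phi(p_u)(x\cdot\xi-\operatorname{div}\xi)\,d\gamma. \tag{6.11}$$

We use the standard inequality ([25], Sec. 1.3)

$$\|x\cdot\xi-\operatorname{div}\xi\|_2^2\le\int(|\xi|^2+|\nabla\xi|^2)\,d\gamma.$$

By (6.3), the modulus of (6.11) is at most $Ca\sqrt{dh}$. Also $\int(1-\chi)\,d\gamma\le4a\|r\|_2\le Ca\sqrt{dh}$. It follows that

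$$\Big|\int\{\phi(p+t\sigma)-\phi(p)\}\,d\gamma\Big|\le\min(1,Ca^2\sqrt{dh})\le C(1+|t|)(dh)^{1/4}.$$

Set $t=\tau$ and use (6.5).

For a bank of threshold filters the effect can be controlled at every point.

**THEOREM 6.4.** *(Enclosure of threshold rules between polynomials.) Let $p_1,\dots,p_k$ be real polynomials on $\mathbb R^n$ of degree at most $d$. Let $\Phi=\phi(1_{p_1>0},\dots,1_{p_k>0})$, where $\phi:\{0,1\}^k\to[0,1]$. For $0<\varepsilon\le\frac12$ there are polynomials $Q_-,Q_+$ of degree at most $D(d,k,\varepsilon)$ such that*

$$Q_-\le\Phi\le Q_+\ \text{ on }\mathbb R^n,\qquad\|Q_+-Q_-\|_2\le\varepsilon. \tag{6.12}$$

*In particular, the means of $\Phi$ under $\gamma$ and under any law with the same moments through order $D(d,k,\varepsilon)$ differ by at most $\varepsilon$.*

PROOF. Constant $p_i$ may be discarded. Take $h=c\varepsilon^4/(kd)$, with $c$ small. For fixed $x$, let $Y$ be the vector of indicators $1_{p_i>0}$. Let $Y',Y''$ be independent copies of the vector of indicators $1_{p_i+\sigma_i\tau_i>0}$, and put $\omega(x)=P(Y'\ne Y'')$.

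By the symmetry of $\tau$, the vector $Y$ is a most probable value of $Y'$. Hence $P(Y'=Y'')\le P(Y'=Y)$, that is, $P(Y'\ne Y)\le\omega$. The function $F_1=E[\phi(Y')-1_{Y'\ne Y''}]$ therefore satisfies

$$0\le\Phi-F_1\le2\omega$$

everywhere. By (6.5) and (6.3),

$$\omega^2\le\omega\le\frac12\sum_i\frac{\sigma_i^2}{p_i^2+\sigma_i^2},\qquad\|\omega\|_2\le C\sqrt{kdh}.$$

The function $(1+F_1)/2$ has the form (6.6), with each $p_i$ listed twice. Lemma 6.2 supplies a polynomial $Q_-\le F_1$ with $\|F_1-Q_-\|_2\le Ch$. For small $c$ we obtain $\|\Phi-Q_-\|_2\le\varepsilon/2$, and (6.7) gives the degree (3.1). Applying the same argument to $1-\Phi$ produces $Q_+$.

## 7. Lower Bounds for Error Probabilities

The lower bound for threshold rules does not require that the signal be additive.

**THEOREM 7.1.** *(Testing a normal law against a general alternative.) Let $D=D(d,k,\varepsilon)$. Let $P$ be a probability law on $\mathbb R^n$ with finite moments through order $D$, and suppose that*

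$$\Big|\int q\,dP\Big|\le\sqrt\Delta\,\|q\|_2\quad\text{for every polynomial }q\text{ of degree at most }D. \tag{7.1}$$

*Then every bank $\Phi$ of $k$ threshold filters of degree at most $d$ satisfies*

$$\int\Phi\,d\gamma+\int(1-\Phi)\,dP\ge1-\sqrt{1-1/\Delta}-\varepsilon\sqrt\Delta. \tag{7.2}$$

*If $P$ is a mixture of translates of $\gamma$, then (7.2) also holds for $\Phi=\phi(p)$, where $p$ is any polynomial of degree at most $d$ and $\phi:\mathbb R\to[0,1]$ is any Borel function.*

PROOF. By (7.1) there is a polynomial $L$ such that $\int q\,dP=\int Lq\,d\gamma$ whenever $\deg q\le D$, and $\|L\|_2^2\le\Delta$. Its mean is one, so $\|L-1\|_2^2\le\Delta-1$.

Suppose that $0\le F\le1$, and that $Q\ge F$ is a polynomial of degree at most $D$ with $\|Q-F\|_2\le\eta$. Write $\alpha=\int F\,d\gamma$. Then

$$\int F\,dP\le\int LQ\,d\gamma\le\alpha+\sqrt{(\Delta-1)\alpha}+\eta\sqrt\Delta.$$

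If $\alpha\le1/\Delta$, this yields

$$\alpha+\int(1-F)\,dP\ge1-\sqrt{1-1/\Delta}-\eta\sqrt\Delta. \tag{7.3}$$

If $\alpha>1/\Delta$, then (7.3) holds because $1/\Delta\ge1-\sqrt{1-1/\Delta}$.

For a bank, take $F=\Phi$ and $Q=Q_+$ from Theorem 6.4. For a single filter we may suppose that $p$ is nonconstant. Take $F$ from (6.6), with $h=c\varepsilon^4/d$, and take $Q$ from Lemma 6.2, so that $\eta\le Ch$. By Lemma 6.3, replacing $F$ by $\Phi$ changes each of the two error probabilities by at most $C(dh)^{1/4}$. For small $c$, (7.2) follows.

PROOF OF THEOREM 3.1, PART ii. Let $\pi$ be a finitely supported distribution on $M$, and let $\Delta'$ be the double sum in (2.4) for degree $D$. By the reproducing property, $P_\pi=\sum\pi_iP_{m_i}$ satisfies

$$|E_\pi q|^2\le\Delta'E_0q^2\qquad(q\in\mathcal P_D).$$

For elementary filters, Theorem 7.1 therefore bounds $E_0\Phi+E_\pi(1-\Phi)$ from below by (3.3), with $\Delta'$ in place of $\Delta$.

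A general member of $\mathcal P_d$ is a limit of elementary ones in probability, under both $P_0$ and $P_\pi$. For a single filter, first approximate $\phi$ by a continuous function, in $L_1$ of the law of $p$ under $P_0+P_\pi$, and then pass to this limit. For a bank, first replace the thresholds zero by small positive numbers that are not atoms of the laws of the $p_i$. Pass to the limit, and then let these numbers decrease to zero.

The bound thus holds for all the systems in question. The risk (2.2) is at least $E_0\Phi+E_\pi(1-\Phi)$. Letting $\Delta'$ decrease to $\Delta_D(M)$ completes the proof.

*Example 7A. (Spectral systems.)* Let $B(x)$ be a real symmetric $N\times N$ matrix of polynomials of degree at most $d$, and let $0<\eta\le1$. Suppose that its operator norm satisfies

$$\gamma(\|B\|>1)\le\alpha,\qquad P(\|B\|<1+\eta)\le\beta.$$

Let $j$ be the least positive integer with $(1+\eta)^{2j}>N$. The threshold filter $\operatorname{tr}B^{2j}-N$ has error probabilities at most $\alpha$ and $\beta$, and degree at most $d'=2jd\le Cd\eta^{-1}\log(2N)$. If (7.1) holds with $D=D(d',1,\varepsilon)$, then $\alpha+\beta$ is at least the right side of (7.2). No condition on the moments of $\|B\|$ under $\gamma$ is needed.

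We do not claim that the exponents in (3.1) are best possible. The lower bounds concern the systems described in Section 1, and they do not assert the failure of every efficient algorithm. In particular, we have not settled whether a bound like (7.2), with degree polynomial in $k$ and $d$, holds for additive signals when the rule is an arbitrary function of the exact values of $k$ filters.
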